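# A Short Proof that Attractive Pairwise Free Energies Can Be Minimized Efficiently

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weller (2015) gave a fully polynomial-time approximation scheme for the approximate log-partition function of an attractive binary pairwise model with arbitrary counting numbers. We prove this theorem, with the same running time, without computing the gradient or Hessian of the free energy. One exchange argument, using only concavity of entropy, shows that each edge term is submodular. The same inequality then bounds the discretization error. We also clarify the case of negative edge counting numbers, where the objective treated in the original analysis is tractable but minimization over the whole local polytope is NP-hard.

## 1 INTRODUCTION

Many methods of approximate inference replace the entropy of a graphical model by a weighted sum of singleton and pairwise terms, then minimize the resulting free energy $\mathcal F_A$ to obtain an estimate $Z_A$ of the partition function. The weights are called *counting numbers*. The Bethe and tree-reweighted approximations are the best-known examples (Yedidia et al., 2005; Wainwright et al., 2005).

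Although $\mathcal F_A$ need not be convex, Weller (2015) showed that for an attractive binary model its global minimum can be found to any accuracy $\epsilon$ by discretizing the marginals and computing a minimum cut. Two facts are required: the discrete problem must be submodular, and a small mesh must suffice. These have previously been established by separate calculations. We prove the first directly and deduce the second from it.

After fixing notation in §2, we give the complete proof in §3 and §4. In §5, which is not needed for the proof, we examine negative edge counting numbers.

### 1.1 RELATED WORK

**Context.** Welling and Teh (2001) expressed the Bethe free energy in terms of singleton marginals alone. Korč et al. (2012) and Weller and Jebara (2013) established that its discretizations are submodular for attractive models. The latter proof passes to a Lagrangian dual, inverts a $3\times3$ matrix to obtain the Hessian, and finishes with a Taylor expansion and a limit at the boundary. Weller and Jebara (2014) obtained a fully polynomial-time approximation scheme (FPTAS) by bounding the gradient between two curves, and using these to confine the search to a box on which the gradient is bounded.

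Weller (2015) carried both calculations over to general counting numbers. That is the closest work to ours, and the only earlier proof of the general theorem known to us. Koehler (2019) gave faster methods for the Bethe case when the external fields all have the same sign.

**Contributions.** We keep the mesh and minimum cut framework of these papers, and simplify its justification in three places.

- An exchange of probability mass replaces the Hessian calculation (Lemma 1). It applies directly at the boundary of the domain.
- Submodularity, together with two immediate boundary values, replaces the gradient analysis (Lemma 2).
- A uniform grid with one extra point per variable replaces the step of locating a box around the minima (Lemma 3). It works for singleton counting numbers of either sign.

The result, Theorem 4, recovers the mesh guarantee for general models and the $O((nmW/\epsilon)^3)$ running time for attractive and balanced models. The only substantial result it imports is a cubic-time minimum cut algorithm.

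The devices we use have precedents elsewhere. Exchanging mass between two optimizers is standard in discrete convex analysis (Murota, 2003). A continuous version, due to Galichon, Hsieh and Sylvestre, is developed for optimal transport by Léger and Sylvestre (2025). Lemma 2 is the classical argument that copulas are Lipschitz (Nelsen, 2006, Chapter 2). The cut construction in §4.2 is that of Schlesinger and Flach (2006); see also Greig et al. (1989) and Ishikawa (2003). We prove each step in the form needed here.

## 2 PRELIMINARIES

A binary pairwise model on a graph $(\mathcal V,\mathcal E)$, with $n$ vertices and $m$ edges, assigns to $x\in\{0,1\}^n$ the energy
$$-\sum_{i}\theta_ix_i-\sum_{(i,j)\in\mathcal E}W_{ij}x_ix_j .$$
Put $W=\max|W_{ij}|$ and $D_i=\sum_{j\in\mathcal N(i)}|W_{ij}|$, where $\mathcal N(i)$ is the set of neighbors of $i$.

An edge is *attractive* if $W_{ij}\ge0$ and *repulsive* otherwise. A model is *attractive* if it has no repulsive edges, and *balanced* if each cycle has an even number of them. In a balanced model, the repulsive edges are exactly those with one end in a suitable set $\mathcal R\subseteq\mathcal V$ (Harary, 1953). To find $\mathcal R$, take a rooted spanning forest and select the vertices whose path to the root has an odd number of repulsive edges. For an attractive model, $\mathcal R=\emptyset$.

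As in the earlier work, an FPTAS means an additive $\epsilon$-approximation to $\log Z_A$ in time polynomial in $n$, $W$ and $1/\epsilon$. Arithmetic operations and evaluations of elementary functions have unit cost.

### 2.1 THE APPROXIMATE FREE ENERGY

Let $h(t)=-t\log t-(1-t)\log(1-t)$ be the binary entropy, which is concave on $[0,1]$. A *coupling* of $a,b\in[0,1]$ is a joint distribution of binary variables $X,Y$ with means $a,b$. It is determined by
$$\xi=\mathbb E[XY]\in[\max(0,a+b-1),\ \min(a,b)],$$
and we write $I$ for its mutual information.

A point of the *local polytope* $\mathbb L$ consists of $q\in[0,1]^n$ and a coupling of $q_i,q_j$ for each edge. Given real counting numbers $c_i$ and $\rho_{ij}$, its free energy is
$$\mathcal F_A(q,\xi)=\sum_i u_i(q_i)+\sum_{(i,j)\in\mathcal E}(\rho_{ij}I_{ij}-W_{ij}\xi_{ij}),\qquad u_i(t)=-\theta_it-c_ih(t). \tag{1}$$

### 2.2 ELIMINATING THE PAIRWISE MARGINALS

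Optimizing over couplings of $a,b$, define
$$f_{w,\rho}(a,b)=\begin{cases}\min_\xi\,(\rho I-w\xi)&\text{if }\rho\ge0,\\ \max_\xi\,(\rho I-w\xi)&\text{if }\rho<0.\end{cases} \tag{2}$$
With $f_{ij}=f_{W_{ij},\rho_{ij}}$, the problem is to approximate
$$-\log Z_A=\min_{q\in[0,1]^n}\mathcal F_A(q),\qquad \mathcal F_A(q)=\sum_iu_i(q_i)+\sum_{(i,j)\in\mathcal E}f_{ij}(q_i,q_j). \tag{3}$$

Each value of (2) can be computed in constant time. If $\rho=0$, or if $a$ or $b$ lies in $\{0,1\}$, an endpoint of the range of $\xi$ is optimal. Otherwise, stationarity in $\xi$ reads
$$\frac{\xi\,(1+\xi-a-b)}{(a-\xi)(b-\xi)}=e^{w/\rho}. \tag{4}$$
The left side is $\exp(\partial I/\partial\xi)$, and it increases from $0$ to $\infty$ across the range of $\xi$. So the optimizer is the unique feasible root of an equation of degree at most two. Our proof needs (4) only to evaluate $f$.

This root is the pairwise marginal prescribed by Weller (2015, Theorem 2). Hence (3) is the objective analyzed and optimized there, for both signs of $\rho_{ij}$. When all $\rho_{ij}\ge0$, it is also the minimum of (1) over $\mathbb L$. For negative $\rho_{ij}$ the two differ, as discussed in §5.

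## 3 PROPERTIES OF THE EDGE TERMS

### 3.1 SUBMODULARITY

A function $f$ on $[0,1]^2$ is *submodular* if
$$f(a,b)+f(a',b')\le f(a,b')+f(a',b)\qquad\text{whenever }a<a',\ b<b', \tag{5}$$
and *supermodular* if $-f$ is submodular. We first prove (5) for $f=f_{w,\rho}$ with $w,\rho\ge0$.

Fix binary random variables $Y\le Y'$ with means $b,b'$ on a finite probability space (three outcomes suffice). For $V\in\{Y,Y'\}$ and any $[0,1]$-valued function $p$ on this space, let
$$J(p,V)=-\mathbb E\,[\rho\,h(p)+w\,pV].$$
Then for each $t\in[0,1]$,
$$f(t,\mathbb EV)=\rho\,h(t)+\min_{p:\ \mathbb Ep=t}J(p,V). \tag{6}$$
Indeed, those $p$ that depend only on $V$ are precisely the conditional probabilities $\Pr(X=1\mid V)$ of couplings, and for these $I=h(t)-\mathbb Eh(p)$ and $\xi=\mathbb E[pV]$. Any other $p$ can be replaced by $\mathbb E[p\mid V]$. This preserves $\mathbb Ep$ and $\mathbb E[pV]$, and by concavity it does not decrease $\mathbb Eh(p)$.

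Let $p$ attain the minimum in (6) for $(t,V)=(a,Y')$, and let $p'$ attain it for $(a',Y)$. We swap their means by transferring mass from $p'$ to $p$ where $p'$ is larger. Since $\mathbb E\max(p'-p,0)\ge a'-a>0$, there is $\lambda\in(0,1]$ such that
$$d=\lambda\max(p'-p,0)\qquad\text{has mean }a'-a .$$
Thus $p+d$ has mean $a'$ and $p'-d$ has mean $a$. At each outcome, these two values lie between $p$ and $p'$ and have sum $p+p'$. Concavity gives $h(p+d)+h(p'-d)\ge h(p)+h(p')$, so
$$J(p'-d,Y)+J(p+d,Y')\ \le\ J(p,Y')+J(p',Y)-w\,\mathbb E[d\,(Y'-Y)].$$
The subtracted term is nonnegative. Adding $\rho h(a)+\rho h(a')$ to both sides and applying (6) proves (5).

The other signs follow from two identities:
$$f_{w,\rho}(a,b)=f_{-w,\rho}(a,1-b)-wa,\qquad\quad f_{w,\rho}=-f_{-w,-\rho}\quad(\rho\ne0).$$
The first comes from replacing $Y$ by $1-Y$ in a coupling, and shows that $f_{w,\rho}$ is supermodular for $w\le0\le\rho$. The second is immediate from (2), and extends both conclusions to $\rho<0$. We have proved the following.

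**Lemma 1.** *For every real $\rho$, the function $f_{w,\rho}$ is submodular if $w\ge0$ and supermodular if $w\le0$.*

### 3.2 A LIPSCHITZ BOUND

When $Y$ is constant, $I=0$. Hence $f=f_{w,\rho}$ satisfies $f(a,0)=0$ and $f(a,1)=-wa$.

For $a<a'$, Lemma 1 says that the increment $f(a',b)-f(a,b)$ is monotone in $b$. It therefore lies between its values at $b=0$ and $b=1$, which are $0$ and $-w(a'-a)$. Since $f$ is symmetric in its arguments, we obtain the next result.

**Lemma 2.** *For all real $w$ and $\rho$, every difference quotient of $f_{w,\rho}$ in either argument lies between $0$ and $-w$. In particular, $f_{w,\rho}$ is $|w|$-Lipschitz in each argument.*

These lemmas imply the two results on which the original algorithm rests. Lemma 1 gives submodularity on every mesh (Weller, 2015, Theorem 7). Summing Lemma 2 over the edges at a vertex and adding $u_i'$ gives the gradient bounds (Weller, 2015, Theorem 5).

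## 4 OPTIMIZING THE FREE ENERGY

### 4.1 A SUFFICIENT MESH

The singleton terms need not be Lipschitz, but we can always round in a direction that does not increase them. Let $K_i=1+\lfloor nD_i/\epsilon\rfloor$ and
$$M_i=\Big\{0,\frac1{K_i},\frac2{K_i},\dots,1\Big\}\cup\Big\{\frac1{1+e^{-\theta_i/c_i}}\Big\}, \tag{7}$$
omitting the extra point if $c_i=0$. That point is the only place where $u_i'(t)=-\theta_i+c_i\log\frac t{1-t}$ can change sign. So $u_i$ is monotone between consecutive points of $M_i$.

Take a minimizer $q$ of (3), which exists because $\mathcal F_A$ is continuous by Lemma 2. Move each $q_i$ to an endpoint of its mesh interval at which $u_i$ is no larger. By Lemma 2, the edge terms rise in total by at most $\sum_iD_i/K_i\le\epsilon$. This yields the mesh guarantee.

**Lemma 3.** *For every model and all counting numbers, the minimum of $\mathcal F_A$ on $\prod_iM_i$ exceeds $-\log Z_A$ by at most $\epsilon$. Moreover $|M_i|\le3+nD_i/\epsilon$, so*
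$$N:=\sum_i|M_i|\le3n+\frac{2nmW}{\epsilon}.$$

### 4.2 REDUCTION TO MINIMUM CUT

Suppose the model is balanced. List $M_i$ as $t_{i,0},t_{i,1},\dots$, in decreasing order if $i\in\mathcal R$ and in increasing order otherwise. An edge has exactly one of its lists reversed if and only if it is repulsive. Lemma 1 therefore gives, for every edge and all $k,l\ge1$,
$$\Delta_{ij}^{kl}:=f_{ij}(t_{i,k-1},t_{j,l})+f_{ij}(t_{i,k},t_{j,l-1})-f_{ij}(t_{i,k-1},t_{j,l-1})-f_{ij}(t_{i,k},t_{j,l})\ \ge\ 0 .$$

Encode $q_i=t_{i,s}$ by the bits $z_{ik}=\mathbf 1[k\le s]$, for $1\le k<|M_i|$. By telescoping, any function of $q_i$ alone is affine in these bits, and
$$f_{ij}(q_i,q_j)=f_{ij}(q_i,t_{j,0})+f_{ij}(t_{i,0},q_j)-f_{ij}(t_{i,0},t_{j,0})-\sum_{k,l}\Delta_{ij}^{kl}z_{ik}z_{jl}.$$
Using $-zz'=z(1-z')-z$ and collecting linear terms into coefficients $\beta_{ik}$, we find that on the mesh
$$\mathcal F_A=\text{const}+\sum_{i,k}\beta_{ik}z_{ik}+\sum_{(i,j)\in\mathcal E}\sum_{k,l}\Delta_{ij}^{kl}\,z_{ik}(1-z_{jl}). \tag{8}$$

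Form a network with a source, a sink and a node $(i,k)$ for each bit, where $z_{ik}=1$ means that the node is on the source side. Include the following arcs:

- from $(i,k)$ to $(j,l)$ with capacity $\Delta_{ij}^{kl}$, for each term of the last sum in (8);
- from $(i,k)$ to the sink with capacity $\beta_{ik}$ if $\beta_{ik}\ge0$, and otherwise from the source to $(i,k)$ with capacity $-\beta_{ik}$;
- from $(i,k+1)$ to $(i,k)$ with infinite capacity.

The finite cuts are those with $z_{i1}\ge z_{i2}\ge\cdots$ for every $i$, so they correspond exactly to mesh points. Their capacities equal (8) up to a constant. The network has $O(N)$ nodes and takes $O(N^2)$ time to build. A minimum cut in a network with $O(N)$ nodes and nonnegative capacities can be found in $O(N^3)$ time (Goldberg and Tarjan, 1988). Together with Lemma 3, this proves the main theorem.

> **Algorithm 1** Approximating $\log Z_A$.
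>
> **Input:** accuracy $\epsilon>0$, potentials $\{\theta_i,W_{ij}\}$, counting numbers $\{c_i,\rho_{ij}\}$.
>
> 1. Form the sets $M_i$ in (7).
> 2. Find $\hat q$ minimizing $\mathcal F_A$ on $\prod_iM_i$. Use the network above if the model is balanced, and any exact discrete solver otherwise.
>
> **Output:** $-\mathcal F_A(\hat q)$, together with $\hat q$ and its optimal couplings from (2).

**Theorem 4.** *For every binary pairwise model, all real counting numbers and every $\epsilon>0$, Algorithm 1 returns a value in $[\log Z_A-\epsilon,\ \log Z_A]$ and pseudomarginals attaining it, using a mesh with $N\le3n+2nmW/\epsilon$. If the model is attractive, or more generally balanced, it runs in time $O(N^3)$ and is thus an FPTAS. In the nontrivial range $\epsilon\le mW$, this time is $O((nmW/\epsilon)^3)$.*

The bounds do not depend on the singleton potentials or on the counting numbers.

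## 5 NEGATIVE EDGE COUNTING NUMBERS

Weller (2015) introduces $-\log Z_A$ as the minimum of (1) over $\mathbb L$, and then works with (3) by substituting the root of (4). These agree when all $\rho_{ij}\ge0$. When $\rho_{ij}<0$, however, the edge term is concave in $\xi_{ij}$ and the root maximizes it.

Theorem 4 covers the objective (3) for every choice of signs, and hence covers the minimum over $\mathbb L$ for all $c_i$ and all $\rho_{ij}\ge0$. Unless P = NP, no FPTAS exists for the minimum over $\mathbb L$ once negative $\rho_{ij}$ are allowed.

**Theorem 5.** *If edge counting numbers may be negative, it is NP-hard to approximate $\min_{\mathbb L}\mathcal F_A(q,\xi)$ within additive error $1$. This holds even when all $W_{ij}>0$, all $c_i=1$, all $\rho_{ij}\ne0$, and all parameters are integers bounded in magnitude by a polynomial in $n$.* The proof is in the Appendix.

## 6 CONCLUSION

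The approximation scheme rests on the single inequality (5), which follows from concavity of entropy. Applied to cells of the mesh, it makes the cut capacities nonnegative. Applied to rectangles reaching the boundary, it bounds the cost of rounding. No information about the location of stationary points in $q$, or about the Hessian, is required.

## References

T. Cover and J. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.

M. Garey, D. Johnson, and L. Stockmeyer. Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1(3):237–267, 1976.

A. Goldberg and R. Tarjan. A new approach to the maximum flow problem. *Journal of the ACM*, 35:921–940, 1988.

D. Greig, B. Porteous, and A. Seheult. Exact maximum a posteriori estimation for binary images. *Journal of the Royal Statistical Society, Series B*, 51(2):271–279, 1989.

F. Harary. On the notion of balance of a signed graph. *Michigan Mathematical Journal*, 2:143–146, 1953.

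H. Ishikawa. Exact optimization for Markov random fields with convex priors. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 25(10):1333–1336, 2003.

F. Koehler. Fast convergence of belief propagation to global optima: Beyond correlation decay. In *NeurIPS*, 2019. arXiv:1905.09992.

F. Korč, V. Kolmogorov, and C. Lampert. Approximating marginals using discrete energy minimization. Technical Report IST-2012-0003, IST Austria, 2012.

F. Léger and M. Sylvestre. A comparison principle for variational problems: with application to optimal transport. arXiv:2506.18884, 2025.

K. Murota. *Discrete Convex Analysis*. SIAM, 2003.

R. Nelsen. *An Introduction to Copulas*. Springer, second edition, 2006.

D. Schlesinger and B. Flach. Transforming an arbitrary minsum problem into a binary one. Technical report, Dresden University of Technology, 2006.

M. Wainwright, T. Jaakkola, and A. Willsky. A new class of upper bounds on the log partition function. *IEEE Transactions on Information Theory*, 51(7):2313–2335, 2005.

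A. Weller. Bethe and related pairwise entropy approximations. In *UAI*, pages 942–951, 2015.

A. Weller and T. Jebara. Bethe bounds and approximating the global optimum. In *AISTATS*, 2013. arXiv:1301.0015.

A. Weller and T. Jebara. Approximating the Bethe partition function. In *UAI*, 2014. arXiv:1401.0044.

M. Welling and Y. Teh. Belief optimization for binary networks: A stable alternative to loopy belief propagation. In *UAI*, 2001.

J. Yedidia, W. Freeman, and Y. Weiss. Constructing free-energy approximations and generalized belief propagation algorithms. *IEEE Transactions on Information Theory*, 51(7):2282–2312, 2005.

## APPENDIX: PROOF OF THEOREM 5

Computing the size $C$ of a maximum cut in an unweighted graph is NP-hard (Garey et al., 1976). Given such a graph, let $r\ge2$ be the number of ordered pairs of adjacent vertices, and put $\eta=(40r)^{-4}$ and $K=r/\eta$.

Create a variable $X_v$ for each vertex. For each ordered adjacent pair $e=(u,v)$, create two further variables $Y_e,Y_e'$ and the path $X_u - Y_e - Y'_e - X_v$. Let $n$ be the total number of variables, so $n\ge2r+2\ge6$. On the local polytope of this graph, define
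$$G=\sum_e\big[KA_e+KB_e-I(Y_e;Y_e')\big],$$
where
$$A_e=\Pr(X_u=0,Y_e=1)+I(X_u;Y_e),\qquad B_e=\Pr(X_v=1,Y'_e=0)+I(X_v;Y'_e).$$
Each probability here is a singleton marginal minus the edge's $\xi$. Thus $G$ has the form (1) with all $c_i=0$, where $(W_{ij},\rho_{ij})$ is $(K,K)$ on the outer edges of each path and $(0,-1)$ on the middle edge. We claim that
$$-C\log2-0.1\ \le\ \min_{\mathbb L}G\ \le\ -C\log2. \tag{9}$$

*Upper bound.* Fix $X_v=x_v$ according to a maximum cut. Exactly $C$ ordered pairs have $(x_u,x_v)=(1,0)$. For these, let $Y_e=Y'_e$ be a fair coin. For the rest, set $Y_e=0$ and $Y'_e=1$. Every $A_e$ and $B_e$ vanishes, so $G=-C\log2$.

*Lower bound.* At a minimizer $G\le0$. Since $A_e,B_e\ge0$ and $I(Y_e;Y'_e)\le\log2<1$, it follows that $A_e,B_e\le r/K=\eta$ for every $e$. Set $x_v=1$ if $\Pr(X_v=1)>\frac12$, and $x_v=0$ otherwise.

By Pinsker's inequality (Cover and Thomas, 2006), the probabilities of any event under a coupling and under the product of its marginals differ by at most $\sqrt{I/2}$. Hence, if $x_u=0$,
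$$\tfrac12\Pr(Y_e=1)\le\Pr(X_u=0)\Pr(Y_e=1)\le\eta+\sqrt{\eta/2}\le2\sqrt\eta .$$
Likewise, $x_v=1$ implies $\Pr(Y_e'=0)\le4\sqrt\eta$.

The inequality $\log s\le s-1$ gives $-t\log t\le2\sqrt t-2t$ and $-(1-t)\log(1-t)\le t$, so $h(t)\le2\sqrt t$. Mutual information is at most the entropy of either variable, so in both cases
$$I(Y_e;Y'_e)\le4\eta^{1/4}=\frac1{10r}.$$
The remaining pairs have $(x_u,x_v)=(1,0)$. There are at most $C$ of them, each with $I(Y_e;Y_e')\le\log2$. This proves (9).

Finally, take
$$\mathcal F_A=10n\,G-\sum_ih(q_i)-\sum_e\mathbb E[Y_eY_e'].$$
This has the form (1), with parameters as required by the theorem. The two subtracted sums together lie in $[0,2n]$, so by (9),
$$-\frac1{10n}\min_{\mathbb L}\mathcal F_A\in[\,C\log2,\ C\log2+0.3\,].$$
An estimate of the minimum within additive error $1$ therefore gives $C\log2$ to within $0.3+\frac1{60}<\frac12\log2$, which determines $C$. ∎
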